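# Limits of Search-guided Vertex Colouring

Claude

*Autonomous unpublished manuscript*

## Abstract

Local vertex colouring (LVC) lets a graph neural network read the tree edges and back edges of a graph search. We ask how expressive such a scheme can become when its update rule is freely redesigned. To this end, we let the $k$-dimensional Weisfeiler-Lehman test ($k$-WL) range over vertices and also over all searches, with every root, radius and tie-breaking order. With depth-first search, dimension 3 identifies every connected graph. With breadth-first search, dimension 3 already exceeds any fixed WL level on some graphs. Our main result is that, in the worst case, breadth-first search does not save even one level. For every $k\ge3$ we construct two bipartite graphs of maximum degree 3 with $O(k)$ vertices that plain $(k+1)$-WL distinguishes and breadth-first-guided $k$-WL does not. The dimension needed on $n$-vertex graphs is therefore at most 3 for one search and $\Theta(n)$ for the other. We also prove an $\Omega(\sqrt n)$ lower bound for schemes that fix one shortest-path tree per root and give up invariance.

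## 1 Introduction

Message-passing graph neural networks (GNNs) are no more expressive than the 1-WL test (Xu et al., 2019; Morris et al., 2019). Li, Kim and Wang (2023) proposed passing this bound with graph search. Their scheme, LVC, runs a search from each vertex. A rule $\eta$ then reads the tree edges and back edges and decides where colours are sent. The rule must be invariant to the way the search breaks ties. They give one rule for breadth-first search (BFS) and one for depth-first search (DFS). The BFS colouring, called BFC, is bounded by 3-WL, and the DFS colouring is not.

This comparison concerns two particular rules. BFC discards much of what BFS produces: the choice of parents, the edges within a level, and the directions of those edges. A better rule could use all of this, process it with a higher-order network, and compare several searches. We determine how far such improvements can go.

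- We define search-guided WL tests, which bound LVC for every order-invariant rule that a WL test can evaluate (Lemma 1).
- We prove a tight linear lower bound for BFS. On our graphs, access to all breadth-first searches leaves the required WL dimension exactly unchanged (Theorem 1).
- We show that the DFS-guided hierarchy is complete at level 3 (Theorem 2). The BFS-guided hierarchy is strict, and its levels are incomparable with all higher WL levels (Theorem 3).
- For non-invariant schemes with one fixed search per root, we prove a lower bound when only the trees are read (Theorem 4). No such bound holds for all choices of searches once directed back edges are read too (Theorem 5).

All proofs are in the appendix.

## 2 Related Work

**Lower bounds for WL.** Cai, Fürer and Immerman (1992) used parity gadgets to show that WL needs linear dimension. Dawar and Richerby (2007) related their construction to treewidth through the cops-and-robber game, and Roberson (2022) compared homomorphism counts into such graphs using linear systems. We use all three ideas. Our new ingredient is a system of shortcuts that prevents any BFS from breaking the symmetry of the gadgets away from its root.

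**GNNs with symmetry breaking.** Networks that mark a bounded number of vertices are bounded by a fixed WL level (Frasca et al., 2022; Qian et al., 2022), so they inherit the classical lower bound. This argument is unavailable for BFS, because no WL level simulates it (Theorem 3). At the other extreme, pooling over all vertex orders is complete (Murphy et al., 2019). The edge sets of a search carry more information than a marked root and less than a vertex order.

**Graph search and expressivity.** Ito, Koutra and Wiens (2025) prove universality on bounded-degree graphs for sequence models that read $O(\log n)$ random depth-first searches. Bhaskar, Lindell and Weinstein (2020) characterise L and NL by traversal-invariant and BFS-invariant first-order definability. Both works give the reader the visiting order itself, whereas a rule of LVC receives only edge sets. Encoding a graph by a DFS or elimination tree is an established idea (Yan and Han, 2002; Bouland et al., 2012), and our DFS result is a short adaptation of it. We know of no earlier lower bound for higher-order WL with access to all BFS trees.

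## 3 Preliminaries

Input graphs are finite, simple and connected. We write $d(u,v)$ for distance, $N_\delta(u)=\{v:1\le d(u,v)\le\delta\}$, and $E(w)$ for the set of edges at $w$. An *arc* is an ordered pair of adjacent vertices.

**Runs and records.** A *run* on an $n$-vertex graph $G$ is a pair $\rho=(\sigma,\delta)$, where $\sigma$ is a linear order on $V(G)$ and $1\le\delta\le n$ is the *radius*. Its *root* is the $\sigma$-least vertex. The search starts at the root, stays within distance $\delta$ of it, and scans adjacency lists in the order $\sigma$. BFS uses the usual queue. Every way of breaking ties arises from some $\sigma$.

As in Li et al. (2023), tree edges point from earlier to later visited vertices. All other edges between visited vertices are back edges, and these point from later to earlier. The *record* of a run is $G$ together with the root and these two sets of arcs. The *label* of an arc is "tree", "back" or "neither".

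**Local vertex colouring.** Let $\eta_v(u)$ be the vertex set that a rule $\eta$ returns for $u$, given a search of radius $\delta$ rooted at $v$. Up to injective recolouring, LVC-$\delta$ iterates

$$\lambda_v^{l+1}(u)=\big(\lambda^l(u),\{\!\{\lambda_v^l(w):w\in\eta_v(u)\}\!\}\big),\qquad \lambda^{l+1}(u)=\big(\lambda^l(u),\{\!\{\lambda_v^{l+1}(u):v\in N_\delta(u)\}\!\}\big).\tag{1}$$

The rule is *order-invariant* if $\eta_v(u)$ does not depend on how ties are broken.

**WL tests.** We number the tests as Li et al. do, so 3-WL is equivalent to 2-FWL. On structures with unary and binary relations, 2-WL distinguishes the same pairs as colour refinement. For $k\ge2$ and two finite relational structures, the following are equivalent (Cai et al., 1992; Hella, 1996; see Grohe, 2021):

1. $k$-WL does not distinguish them.
2. They satisfy the same sentences of $\mathsf C^k$, first-order logic with counting quantifiers and $k$ variables.
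3. Duplicator wins the bijective $k$-pebble game on them.

In each round of this game, Spoiler picks up one of $k$ pebble pairs, Duplicator chooses a bijection $h$ between the universes, and Spoiler places the pair on some $\alpha$ and $h(\alpha)$. Duplicator wins if the pebbles always define a partial isomorphism. Stable colours of tuples correspond in the same way to $\mathsf C^k$ formulas.

We use three further results.

- **(F1)** Graphs that $(k+1)$-WL does not distinguish receive equally many homomorphisms from each graph of treewidth at most $k$ (Dvořák, 2010).
- **(F2)** A graph $B$ of treewidth at least $k$ has a *haven*. This assigns to each $U\subseteq V(B)$ with $|U|\le k$ a component $\beta(U)$ of $B-U$, such that $U\subseteq U'$ implies $\beta(U')\subseteq\beta(U)$ (Seymour and Thomas, 1993).
- **(F3)** There are cubic graphs with $O(k)$ vertices and treewidth at least $k$, namely cubic expanders (see Grohe and Marx, 2009).

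## 4 Search-guided WL Tests

We first define a test that has access to all searches at once, and then analyse it for each search strategy.

### 4.1 Quantifying over Searches

**Definition 1.** The *search structure* $G^{\rm BFS}$ has as elements the vertices of $G$ and all runs on $G$. It has a predicate for the vertices, the edge relation of $G$, and relations
$$\mathrm{Rad}_\delta(\rho),\quad \mathrm{Root}(\rho,v),\quad \mathrm{Tree}(\rho,x,y),\quad \mathrm{Back}(\rho,x,y)$$
giving the radius and BFS record of each run. The test $k$-$\mathrm{WL}^{\rm BFS}$ applies $k$-WL to $G^{\rm BFS}$. We define $G^{\rm DFS}$ and $k$-$\mathrm{WL}^{\rm DFS}$ in the same way.

The structure is exponentially large, and we use it only to bound what architectures can do. The test can hold several searches, compare them, aggregate over tie-breaking orders, and start new searches in any number of rounds.

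Some restriction on $\eta$ is necessary for a lower bound, since an arbitrary rule could solve graph isomorphism by itself. We restrict only its WL dimension.

**Definition 2.** A rule $\eta$ is *$k$-readable* if membership $w\in\eta_v(u)$ is a function of the stable $k$-WL colour of $(u,w,\dots,w)$ in the record.

This covers every rule computed from the record by a network bounded by $k$-WL, at any depth and width. The rule behind BFC returns the neighbours of $u$ on the previous level. It is order-invariant and 2-readable.

**Lemma 1.** *Let $k\ge3$. For every $\delta$ and every order-invariant $k$-readable BFS rule, each pair of graphs distinguished by LVC-$\delta$ is distinguished by $(k+1)$-$\mathrm{WL}^{\rm BFS}$.*

### 4.2 The BFS-guided Test

When two symmetric vertices of a parity gadget compete to be the parent of a third, the BFS tree tells them apart. One search may do this in many gadgets. We therefore arrange that searches travel through a separate frame and enter the gadgets as dead ends.

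**Construction.** Let $B$ be a connected cubic graph. The *frame* is obtained from $B$ by doing the following for each edge $e=uw$:

- subdivide $e$ by a vertex $t_e$, and attach a new vertex $s_e$ to $t_e$;
- attach two new vertices $c_e^0,c_e^1$ to $s_e$;
- attach two new vertices $a_{u,e}^i,a_{w,e}^i$ to each $c_e^i$.

The six vertices $a_{w,e}^i$ with $e\in E(w)$ are the *ports at $w$*. For $z\in\mathbb F_2^{E(w)}$, the *spider* $S_{w,z}$ has a new centre that is joined to $a_{w,e}^{z_e}$ by a new path of length 5, for each $e\in E(w)$. These three ports are its *feet*. The spider itself consists of the 13 new vertices.

For $f:V(B)\to\mathbb F_2$, let $X_f$ be the frame together with all spiders $S_{w,z}$ satisfying $\sum_e z_e=f(w)$. This graph is connected, has $65|V(B)|$ vertices, and has all degrees equal to 2 or 3. It is bipartite, because the frame is bipartite with all ports on one side. We compare $X_0$ with $X_{\mathbf 1_w}$, where $\mathbf 1_w$ is the indicator function of a vertex $w$.

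**Lemma 2.** *If $B$ has treewidth $k$, then $(k+1)$-WL distinguishes $X_0$ from $X_{\mathbf 1_w}$.*

**Bits and anchors.** The vertices $c_e^i$ and $a_{w,e}^i$ carry one *bit* $i$, indexed by $e$. Each vertex of $S_{w,z}$ carries the three bits $z_e$. Other vertices carry none. For $b\in V(B)$, let $[x]_b$ be the name of the vertex $x$ with all bits erased except those indexed by edges in $E(b)$.

The vertex $w$, the ports at $w$ and the vertices of the spiders at $w$ have *anchor* $w$. The anchor of $t_e,s_e,c_e^0,c_e^1$ is one fixed end of $e$. The anchor of a run is that of its root. The *$b$-core* of $X_f$ is the frame together with the spiders at $b$.

The key lemma says that a run anchored at $b$ is sensitive only to the three bits at $b$, however it breaks ties.

**Lemma 3.** *Let $(\sigma,\delta)$ be a BFS run on $X_f$ with anchor $b$. There is a function $\Lambda$ such that every arc $(x,x')$ has label $\Lambda([x]_b,[x']_b)$. Moreover, $\Lambda$ is determined by the $b$-core, the restriction of $\sigma$ to it, and $\delta$. In particular, it does not depend on $f(w)$ for $w\ne b$.*

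In the pebble game, a pebble on a run therefore blocks only one vertex of $B$, just as an ordinary pebble does. This gives our main result.

**Theorem 1.** *For every $k\ge3$ there are connected bipartite graphs $G_k,H_k$ of maximum degree 3, with $O(k)$ vertices, that $(k+1)$-WL distinguishes and $k$-$\mathrm{WL}^{\rm BFS}$ does not.*

Plain $n$-WL distinguishes all non-isomorphic $n$-vertex graphs, so the size is optimal up to a constant factor. The gap of one level is optimal because $k$-$\mathrm{WL}^{\rm BFS}$ is at least as expressive as $k$-WL.

**Corollary 1.** *Let $r\le k-2$. Draw $r$ BFS runs of prescribed radii with independent uniform orders, and mark all $r$ records on the graph. The output of $(k-r)$-WL on the result has the same distribution for $G_k$ and $H_k$.*

**Corollary 2.** *Let $k\ge3$. There is no radius and no order-invariant $k$-readable BFS rule for which LVC distinguishes $G_{k+1}$ from $H_{k+1}$.*

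### 4.3 The DFS-guided Test

A DFS back edge ends at an ancestor, and an ancestor is specified by its depth. This makes a single search sufficient.

**Lemma 4.** *If colour refinement does not distinguish two DFS records that span their graphs, then the records are isomorphic.*

**Theorem 2.** *The test $3$-$\mathrm{WL}^{\rm DFS}$ distinguishes all non-isomorphic connected graphs.*

Thus $G_k$ and $H_k$ are separated by colour refinement after any one complete DFS of each. By Corollary 1, for some constant $\varepsilon>0$, they are not separated by $\varepsilon n$-WL after $\varepsilon n$ random breadth-first searches.

### 4.4 Expressivity Analysis

**Comparison with WL.** On other graphs, a single BFS reveals a great deal. Theorem 1 therefore cannot be obtained by simulating BFS inside the WL hierarchy.

**Theorem 3.** *For all $3\le k<l$, the tests $k$-$\mathrm{WL}^{\rm BFS}$ and $l$-WL are incomparable, and $l$-$\mathrm{WL}^{\rm BFS}$ is strictly more expressive than $k$-$\mathrm{WL}^{\rm BFS}$.*

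**Ego shortest-path graphs.** The ego shortest-path graph (ESPG) of $v$ is the union of the shortest paths from $v$ to $N_\delta(v)$. Lemma 4.2 of Li et al. (2023) states that equal stable BFC colours imply isomorphic ESPGs. This implication does not hold. In a connected bipartite graph of diameter at most $\delta$, every ESPG is the whole graph. For large $\delta$, no ESPG of $G_{k+1}$ is therefore isomorphic to one of $H_{k+1}$, although the two graphs receive the same colours. By Corollary 2, an order-invariant BFS rule that restores the implication on $n$-vertex graphs needs dimension $\Omega(n)$.

## 5 One Fixed Search per Root

An implementation might fix one search for each root and read these searches with a rule that is not order-invariant. It then holds $n$ searches at once, and Section 4 does not apply. We model this by ternary relations $\mathrm{Tree}(v,x,y)$ and $\mathrm{Back}(v,x,y)$ on the vertices, which describe the search chosen for root $v$.

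If only the trees are read, a lower bound survives every choice of trees.

**Theorem 4.** *For every $k\ge3$ there are non-isomorphic graphs with $O(k^2)$ vertices that $k$-WL does not distinguish when given the relation $\mathrm{Tree}$, whichever shortest-path spanning tree is chosen for each root.*

The graphs are *geodetic*, meaning that all shortest paths are unique. The proof applies a point-and-flag construction, known for block designs (Bosák, 1978; Cook and Pryce, 1982; see also Etgar and Linial, 2024), to an incidence structure that encodes an arbitrary graph.

With directed back edges as well, $n$ breadth-first searches can encode one depth-first search.

**Theorem 5.** *Every connected graph $G$ has a choice of one BFS run per root for which 4-WL, given $\mathrm{Tree}$ and $\mathrm{Back}$, distinguishes $G$ from every non-isomorphic graph, whichever runs are chosen there.*

Hence a lower bound valid for all choices of runs cannot drop both the invariance assumed in Corollary 2 and the restriction to trees in Theorem 4.

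## 6 Conclusion

The gap between breadth-first and depth-first colouring persists when the update rules are redesigned. DFS records make a constant WL dimension complete. BFS records save arbitrarily many levels on some graphs, but none in the worst case, even on bipartite graphs of maximum degree 3. We leave open whether the size $O(k^2)$ in Theorem 4 can be reduced.

## References

Bhaskar, S., Lindell, S., and Weinstein, S. Traversal-invariant characterizations of logarithmic space. arXiv:2006.07067, 2020.

Bosák, J. Geodetic graphs. In *Combinatorics (Keszthely, 1976)*, 151–172, 1978.

Bouland, A., Dawar, A., and Kopczyński, E. On tractable parameterizations of graph isomorphism. *IPEC*, 2012.

Cai, J.-Y., Fürer, M., and Immerman, N. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12, 1992.

Cook, R. J. and Pryce, D. G. A class of geodetic blocks. *J. Graph Theory* 6, 1982.

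Dawar, A. and Richerby, D. The power of counting logics on restricted classes of finite structures. *CSL*, 2007.

Dvořák, Z. On recognizing graphs by numbers of homomorphisms. *J. Graph Theory* 64, 2010.

Etgar, A. and Linial, N. On the connectivity and diameter of geodetic graphs. *European J. Combin.* 116, 2024.

Frasca, F., Bevilacqua, B., Bronstein, M., and Maron, H. Understanding and extending subgraph GNNs by rethinking their symmetries. *NeurIPS*, 2022.

Grohe, M. The logic of graph neural networks. *LICS*, 2021.

Grohe, M. and Marx, D. On tree width, bramble size, and expansion. *J. Combin. Theory B* 99, 2009.

Hella, L. Logical hierarchies in PTIME. *Inform. and Comput.* 129, 1996.

Ito, M., Koutra, D., and Wiens, J. Random search neural networks for efficient and expressive graph learning. *NeurIPS*, 2025.

Li, S., Kim, D., and Wang, Q. Local vertex colouring graph neural networks. *ICML*, 2023. arXiv:2403.06080.

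Morris, C., et al. Weisfeiler and Leman go neural: Higher-order graph neural networks. *AAAI*, 2019.

Murphy, R., Srinivasan, B., Rao, V., and Ribeiro, B. Relational pooling for graph representations. *ICML*, 2019.

Qian, C., et al. Ordered subgraph aggregation networks. *NeurIPS*, 2022.

Roberson, D. E. Oddomorphisms and homomorphism indistinguishability over graphs of bounded degree. arXiv:2206.10321, 2022.

Seymour, P. D. and Thomas, R. Graph searching and a min-max theorem for tree-width. *J. Combin. Theory B* 58, 1993.

Xu, K., Hu, W., Leskovec, J., and Jegelka, S. How powerful are graph neural networks? *ICLR*, 2019.

Yan, X. and Han, J. gSpan: Graph-based substructure pattern mining. *ICDM*, 2002.

## A Proofs

Formulas may depend on the number of vertices. We use the standard fact that distances, and reachability along a binary relation, can then be expressed with three variables.

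### Proof of Lemma 1

Fix two graphs. Only finitely many colours occur in their records, so on these records the rule is expressed by a $\mathsf C^k$ formula in $u,w$. Restrict its quantifiers to vertices, and give its root, tree and back predicates an additional argument $\rho$. This yields a $\mathsf C^{k+1}$ formula $\varphi(\rho,u,w)$ over search structures. By order-invariance, $w\in\eta_v(u)$ is equivalent to
$$\exists\rho\,\big(\mathrm{Root}(\rho,v)\wedge\mathrm{Rad}_\delta(\rho)\wedge\varphi(\rho,u,w)\big).$$
Since $k+1\ge4$, the variable $v$ can be reused inside $\varphi$, so this formula is in $\mathsf C^{k+1}$. The condition $v\in N_\delta(u)$ is in $\mathsf C^3$.

Each update in (1) counts the vertices of each colour that satisfy one of these two conditions. By induction on $l$, every colour class of $\lambda_v^l(u)$ and of $\lambda^l(u)$ is defined in $\mathsf C^{k+1}$. Different colour multisets therefore give a distinguishing sentence. ∎

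### Proof of Lemma 2

Erasing all bits defines a homomorphism from $X_f$ onto a graph $Q$ that does not depend on $f$. Two vertices of $X_f$ with adjacent images are adjacent exactly when they agree on every bit index that both carry.

Fix a graph $F$ and a homomorphism $\phi:F\to Q$. A lift of $\phi$ to $X_f$ is a choice of bits for each vertex of $F$, subject to two kinds of equation. Adjacent vertices agree on common indices, and the three bits of a vertex mapped into a spider at $u$ sum to $f(u)$.

The coefficient matrix of this linear system does not depend on $f$, and the system is homogeneous for $f=0$. So $\phi$ has a positive number of lifts to $X_0$, and either the same number or none to $X_{\mathbf 1_w}$.

Now let $F$ be the subgraph of $Q$ induced by the images of the spiders, the ports and the vertices $c_e^i$. It is a subdivision of $B$, so it has treewidth $k$. A lift of the inclusion $F\to Q$ assigns one bit $y_e$ to each edge of $B$, with $\sum_{e\in E(u)}y_e=f(u)$ for all $u$. Summing over $u$ shows that this is impossible for $f=\mathbf 1_w$. Hence $\hom(F,X_0)>\hom(F,X_{\mathbf 1_w})$, and (F1) applies. ∎

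### Proof of Lemma 3

Order the walks from the root first by length and then lexicographically by $\sigma$. Let $P(x)$ be the least walk ending at $x$. In BFS, the parent of a vertex is its first visited neighbour, and each level is sorted first by parent and then by $\sigma$. Induction on the level shows that $P(x)$ is the tree path to $x$, and that vertices are visited in the order of these paths.

A search of radius $\delta$ is an initial segment of the unrestricted search. As $X_f$ is bipartite, every edge joins consecutive levels. The labels on an edge are therefore determined by $\delta$ and by the levels and parents of its ends.

Call a spider *outer* if it lies at a vertex $w\ne b$. The root is not in an outer spider. Crossing a spider from one foot to another takes 10 steps, whereas any two ports at $w$ are within distance 8 in the frame. Hence **a shortest path from the root never leaves an outer spider after entering it**.

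*Arcs of the core.* It follows that $P(x)$ lies in the $b$-core whenever $x$ does. These paths, and the labels of core arcs, are therefore determined by the data in the statement.

The only core vertices that lose a bit under $[\cdot]_b$ are the $c_e^i$ and $a_{w,e}^i$ with $e\notin E(b)$. For such an edge $e$, let $T_e$ consist of $s_e$, $c_e^0$, $c_e^1$ and their four ports. This set does not contain the root. It induces a tree that is attached to the rest of the core only by the edge $t_es_e$. Thus
$$P(a_{w,e}^i)=P(s_e)\,c_e^i\,a_{w,e}^i\qquad(e\notin E(b)).\tag{2}$$
So the labels inside $T_e$ do not depend on $i$, as required.

*Arcs meeting an outer spider.* Fix $w\ne b$ and any $z\in\mathbb F_2^{E(w)}$, of either parity. Write $a_e=a_{w,e}^{z_e}$. Each $a_e$ is a leaf of the core and is not the root. Hence none of the three paths $P(a_e)$ is a prefix of another. Define the *pattern* of $z$ to be the lengths of these paths, indexed by $E(w)$, together with their lexicographic order.

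Suppose that $S_{w,z}$ is present in $X_f$ and contains $x$. Then $P(x)$ is the least of three walks, each of which follows some $P(a_e)$ and continues to $x$ inside the spider. The pattern and the position of $x$ in the spider determine their lengths. Two of these walks first differ within their prefixes $P(a_e)$, so the pattern also resolves ties in length. It therefore determines the level and parent of each position. The feet have their parents in the core, so the pattern and $\delta$ determine all labels on the spider's 15 edges.

It remains to show that changing a bit $z_e$ with $e\notin E(b)$ does not change the pattern. By (2), the change affects only the last two vertices of $P(a_e)$. Let $e'\ne e$ be another edge at $w$. The path $P(a_{e'})$ avoids $s_e$, because a core path that enters $T_e$ ends there. The path $P(s_e)$ avoids the leaf $a_{e'}$. So $P(a_e)$ and $P(a_{e'})$ first differ within $P(s_e)$, and their order is unchanged.

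Thus the label of an arc meeting $S_{w,z}$ depends on $z$ only through the bits that $[\cdot]_b$ keeps. The pattern was computed in the core, without reference to $f(w)$. Finally, at most one bit of $z$ is kept, and both of its values occur for either parity. So the domain of $\Lambda$ is also independent of $f(w)$. ∎

### Profiles and flips

We need one more lemma for Theorem 1. The *profile* of a run consists of its root, its radius and the function $\Lambda$ of Lemma 3. The profile of a vertex is the vertex itself. A profile determines an anchor.

For $y\in\mathbb F_2^{E(B)}$, put $\partial y(u)=\sum_{e\in E(u)}y_e$. Let $\theta_y$ add $y_e$ to every bit indexed by $e$. This is an isomorphism $X_f\to X_{f+\partial y}$. By transporting orders, it extends to an anchor-preserving isomorphism of search structures.

**Lemma 5.**

*(a) If $y$ vanishes on $E(b)$, then $\theta_y$ preserves the profile of every element with anchor $b$.*

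*(b) If $w\ne b$, then each profile with anchor $b$ belongs to equally many elements of $X_0^{\rm BFS}$ and $X_{\mathbf 1_w}^{\rm BFS}$.*

*(c) An injective profile-preserving partial map from $X_f^{\rm BFS}$ to $X_g^{\rm BFS}$ is a partial isomorphism.*

*Proof.* (a) We have $[\theta_y(x)]_b=[x]_b$ for all vertices $x$. A vertex with anchor $b$ carries only bits indexed by $E(b)$, so it is fixed. The isomorphism $\theta_y$ preserves radii and labels, and hence profiles of runs anchored at $b$.

(b) The two graphs have the same $b$-core and the same number of vertices. Every vertex with anchor $b$ lies in this core. Take any bijection between the vertex sets that fixes the core pointwise. Transporting orders along it gives a bijection between the runs anchored at $b$. This preserves the root, the radius and the order on the core, so it preserves profiles by Lemma 3.

(c) The map is the identity on vertices, and adjacency between two given vertices does not depend on $f$. Roots and radii are part of the profile. The relations Tree and Back are false on non-adjacent pairs and are given by $\Lambda$ on arcs. ∎

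### Proof of Theorem 1

*The base graph.* Let $B$ have the fewest vertices among graphs of maximum degree at most 3 and treewidth at least $k$. By (F3), it has $O(k)$ vertices. By minimality it is connected. Its treewidth is exactly $k$, since deleting a vertex lowers treewidth by at most one.

It is also cubic. Otherwise, delete a vertex $x$ of degree at most 2, and make its neighbours adjacent if there are two. By minimality, the result has a tree decomposition of width at most $k-1$. Attaching a bag that contains $x$ and its neighbours gives $B$ width at most $\max(k-1,2)=k-1$, a contradiction.

Put $G_k=X_0$ and $H_k=X_{\mathbf 1_w}$ for any $w$. By Lemma 2, $(k+1)$-WL distinguishes them.

*Duplicator's strategy.* Let $\beta$ be a haven as in (F2). In the $k$-pebble game on the search structures, Duplicator may replace the second structure and its pebbles by an isomorphic copy at any time. She maintains this invariant:

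> The second structure is $X_{\mathbf 1_w}^{\rm BFS}$ for some $w\in\beta(U)$, where $U$ is the set of anchors of pebbled elements. The pebbles define an injective profile-preserving map.

The invariant holds initially, because $\beta(\emptyset)=V(B)$. It survives the removal of a pebble pair, because $\beta$ is monotone. By Lemma 5(c), Duplicator never loses while it holds.

Suppose Spoiler has picked up a pair, so that $|U|\le k-1$. For each $b\in V(B)$, choose
$$w_b\in\beta(U\cup\{b\})\subseteq\beta(U),$$
and let $y_b$ be the indicator of the edges of a path from $w$ to $w_b$ inside $\beta(U)$. For $b\in U$, take $w_b=w$ and $y_b=0$. Then $\theta_{y_b}$ is an isomorphism $X_{\mathbf 1_w}^{\rm BFS}\to X_{\mathbf 1_{w_b}}^{\rm BFS}$.

Since $w_b\ne b$, Lemma 5(b) gives a profile-preserving bijection $\kappa_b$ from the elements with anchor $b$ in $X_0^{\rm BFS}$ to those in $X_{\mathbf 1_{w_b}}^{\rm BFS}$. For $b\in U$, choose $\kappa_b$ to extend the pebbled pairs with anchor $b$. This is possible because those pairs form an injective profile-preserving map.

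Duplicator plays the bijection that equals $\theta_{y_b}^{-1}\circ\kappa_b$ on the elements with anchor $b$, for every $b$. Suppose Spoiler chooses an element $\alpha$ with anchor $b$. Apply $\theta_{y_b}$ to the second structure. The new pair becomes $(\alpha,\kappa_b(\alpha))$, whose profiles agree. The chosen path avoids $U$, so the older pebbles keep their profiles by Lemma 5(a).

The pebbles still define an injective map. For $b\in U$ this follows from the choice of $\kappa_b$, and for $b\notin U$ no older pebble has anchor $b$. Finally, $w_b\in\beta(U\cup\{b\})$. The invariant is restored, and Duplicator wins. ∎

### Proofs of Corollaries 1 and 2

Let Spoiler place $r$ different pebble pairs in the first $r$ rounds. Duplicator's successive bijections give a bijection between $r$-tuples of runs with the prescribed radii. From each resulting position, she wins with the other $k-r$ pairs, and her bijections send vertices to vertices. Corresponding tuples of runs therefore give the same $(k-r)$-WL output. This proves Corollary 1.

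Corollary 2 follows from Lemma 1 and from Theorem 1 applied with $k+1$. ∎

### Proofs of Lemma 4 and Theorem 2

Colour refinement on a record sees the root and the type and direction of every edge. The stable colour of $x$ determines its depth, by following tree edges back to the root. It therefore also determines the set $D(x)$ of depths reached by the back edges leaving $x$. It determines the multiset of colours of the children of $x$ as well.

By induction on height, the colour of $x$ determines the subtree below $x$, labelled by $D$, up to isomorphism. So the colour of the root determines the whole labelled tree. Each back edge ends at an ancestor, and a vertex has at most one ancestor at each depth. The labelled tree thus determines the record, which proves Lemma 4.

For Theorem 2, let $G$ have $n$ vertices and fix a spanning DFS record of $G$. By Lemma 4, some $\mathsf C^2$ sentence $\psi_G$ characterises it among spanning DFS records on $n$ vertices. The statement "there are exactly $n$ vertices, and the record of some run of radius $n$ satisfies $\psi_G$" is a $\mathsf C^3$ sentence over search structures. It holds in $H^{\rm DFS}$ exactly when $H\simeq G$. ∎

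### Proof of Theorem 3

The pair $G_k,H_k$ is distinguished by $l$-WL, hence by $l$-$\mathrm{WL}^{\rm BFS}$, and not by $k$-$\mathrm{WL}^{\rm BFS}$. It remains to find a pair that $3$-$\mathrm{WL}^{\rm BFS}$ distinguishes and $l$-WL does not.

Let $G^*$ be the complement of $G$ with a universal vertex added. This operation preserves non-isomorphism and wins in the pebble game. So $G_l^*$ and $H_l^*$ are non-isomorphic, and $l$-WL does not distinguish them.

If $G_l$ has $n$ vertices, its complement has minimum degree at least $n-4\ge n/2$. By Dirac's theorem, the complement has a Hamiltonian path $x_1,\dots,x_n$. Run BFS on $G_l^*$ from the universal vertex, breaking ties in this order. Each edge $x_ix_j$ with $i>j$ becomes a back edge from $x_i$ to $x_j$. The longest directed walk of back edges from $x_i$ then has length $i-1$.

Colour refinement therefore gives all vertices of this record distinct colours, and so determines it up to isomorphism. As in Theorem 2, a $\mathsf C^3$ sentence asserts that such a record exists. It holds for $G_l^*$ and fails for $H_l^*$. ∎

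### Proof of Theorem 4

*Construction.* Let $G$ be $G_{4k}$ or $H_{4k}$. Its *points* are its vertices and edges. Its *lines* are the triples $\{u,v,uv\}$ for $uv\in E(G)$, together with all pairs of points that lie in no such triple. Any two points lie on exactly one line.

The graph $\Gamma(G)$ has as vertices the points and the *flags* $(p,L)$ with $p\in L$. A flag $(p,L)$ is adjacent to $p$ and to the other flags of $L$. There are $O(k^2)$ vertices.

*Shortest paths are unique.* Two points are at distance 3, by the unique path through their common line. A flag $(p,L)$ has a unique shortest path to each point of $L$, of length 1 for $p$ and 2 otherwise. A path from $(p,L)$ to a point outside $L$ passes through a point of $L$. Its least length is 4 through $p$ and 5 through any other point, so the shortest path is unique.

Two flags on the same line are adjacent. Consider flags $(p,L)$ and $(q,M)$ with $L\ne M$. A shortest path between them has a first point $r\in L$ and a last point $r'\in M$. These points determine the path, and its length is
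$$2+[r\ne p]+[r'\ne q]+3[r\ne r'],$$
where a bracket is 1 if its condition holds and 0 otherwise. If $L$ and $M$ meet, their single common point gives length at most 4, and every other choice gives at least 5. If they do not meet, the unique minimum is at $(r,r')=(p,q)$.

It follows that $\mathrm{Tree}(v,x,y)$ holds exactly when $xy$ is an edge and $d(v,y)=d(v,x)+1$. This condition is in $\mathsf C^3$, so the relation Tree adds nothing to $k$-WL.

*Non-isomorphism.* The points are the vertices of $\Gamma(G)$ of degree greater than 3. Deleting them leaves one component per line. As $G$ has minimum degree 2, its vertices are the points on at least two lines of size 3. These lines then give its edges. So $\Gamma(G)$ determines $G$.

*Indistinguishability.* Classify the vertices of $\Gamma(G)$ by whether they are points or flags, by the size of the line, and by which of the points involved are edges of $G$. Each vertex is named by its class and at most four vertices of $G$. The number of names of a vertex depends only on its class. Validity, equality and adjacency of names are quantifier-free conditions in $G$.

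Replace each variable by four, and count names class by class. A count of tuples can be expressed by nested counting quantifiers on the same variables. This translates each $\mathsf C^k$ sentence about $\Gamma(G)$ into a $\mathsf C^{4k}$ sentence about $G$. By Theorem 1, $G_{4k}$ and $H_{4k}$ agree on all such sentences. ∎

### Proof of Theorem 5

In a BFS of radius $n$ from $v$, the *branch* of a neighbour $x$ is the subtree below $x$. By the description of tree paths in Lemma 3, a vertex $y\ne v$ lies in the branch of the first neighbour of $v$ that is on a shortest path to $y$. In particular, the first $j$ branches depend only on the first $j$ neighbours.

If an edge joins two branches, the record shows which branch is earlier. For a back edge within a level, the head is in the earlier branch. For a back edge between levels, the tail is, because its parent was visited before the head.

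Fix a spanning DFS tree of $G$ with root $r$. For $v\ne r$, let $p$ be its parent, and let $C$ be the component of $G-v$ containing $r$. Then $p\in C$. We order the neighbours of $v$ in $C$, starting with $p$. While the union $W$ of the branches so far is not all of $C$, choose $y\in C\setminus W$ adjacent to $W$. List next a neighbour of $v$ on a shortest path to $y$. This neighbour is new, and its branch contains $y$. Put the neighbours outside $C$ last, and use this order for the BFS from $v$. The BFS from $r$ is arbitrary.

Now $p$ is the only neighbour of $v$ in $C$ whose branch has no edge to an earlier branch. Membership in $C$ can be expressed with the variable $v$ and three more. So can membership in a branch, and so can the existence of an edge to an earlier branch. Hence a $\mathsf C^4$ formula $\mathrm{Par}(r,v,p)$ defines the chosen DFS tree.

With $r$ fixed, three further variables express that Par is a spanning tree rooted at $r$ in which every graph edge joins an ancestor to a descendant. Such trees are exactly the DFS trees. The same variables define the back edges and express the sentence $\psi_G$ from the proof of Theorem 2. We obtain a $\mathsf C^4$ sentence asserting that there are $n$ vertices and that some $r$ has these properties. It holds for $G$ with the chosen runs, and any graph satisfying it is isomorphic to $G$. ∎
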